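# An iterated-logarithm penalty for entire runs of gradient tree boosting with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The information criterion of Lunde, Kleppe and Skaug (2020) charges each split in gradient tree boosting a penalty of order $\log\log n$. The charge is derived for one split on pure noise. We study complete runs, in which every tree is fitted to the residuals of its predecessors. We assume squared loss and independent Gaussian noise of constant variance, and make no assumption on the regression function.

With one feature and top-down trees controlled by their gains, the span of the whole ensemble captures in expectation at most $(2+o(1))\log\log n$ units of noise per split. This is the value for the first split, and the constant 2 is sharp.

With a fixed number of features and a regular design, we prove an oracle inequality with leading constant $1+\eta$ for the in-sample loss of the iterate selected by penalised training loss. For trees controlled by their gains and learning rate $\delta$, a penalty of order $\delta\log(\delta^{-1}\log n)$ per split suffices, whatever the depth and number of trees. A further constant per split covers arbitrary data-dependent tree sizes. The inequality fails if the split points need not be greedy.

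## 1 Introduction

This article concerns the problem of stopping gradient tree boosting (GTB) without held-out data. GTB (Friedman, 2001; Chen and Guestrin, 2016) searches the same responses thousands of times, and its complexity is usually set by cross-validation. Lunde, Kleppe and Skaug (2020), hereafter LKS, proposed an information criterion instead. Building on Miller and Siegmund (1982), they expressed the optimism of a greedy root split on an uninformative feature through the maximum of a Cox–Ingersoll–Ross (CIR) process. Over all split points of a continuous feature, this maximum grows like $2\log\log n$ (Darling and Erdős, 1956). LKS apply the resulting penalty at every node of every tree, and multiply it by the learning rate in their stopping rule.

The passage from the first split to the ensemble is not covered by their derivation, and there is reason to doubt it. An unrestricted choice of split points fits noise of order $\log n$ per split. Later trees also see the same noise as earlier ones, through residuals that depend on all previous searches. The ensemble could therefore gradually learn where the noise is large.

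Published guarantees do not settle the matter. For a single tree, the analyses of pruning by Gey and Nédélec (2005) and Klusowski (2020), and of threshold stopping by Xu, Cai and Tan (2026), control all possible cells at once and pay a logarithm when one sample is used throughout. Gao, Han and Zhang (2020) obtain an iterated logarithm per piece for monotone step functions, in contrast with the logarithm needed for general ones. Miftachov and Reiß (2025) stop a single tree by its residual norm, and Stankewitz (2024) does so for boosting in linear models. For boosting more generally, Zhang and Yu (2005) prove consistency under early stopping, and the recent rule of Hines and Hines (2026) uses a validation sample. We know of no published bound below order $\log n$ per split for ensembles of trees of unrestricted depth.

We prove that the iterated logarithm survives boosting, for squared loss, Gaussian noise and every regression function. With one feature, the CIR constant bounds the noise fitted by an entire top-down run (Theorem 1). With a fixed number of features and a regular design, a penalty with the same order in $n$, and nearly the same dependence on the learning rate, gives an oracle inequality (Theorems 2 and 3). The reason is that the outcome of all the greedy searches depends on only a small part of the noise. Both proofs bound this part by the information needed to describe the run.

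Section 2 fixes the algorithm and Section 3 states the results. Section 4 shows in what sense they are sharp, and Section 5 discusses their limits. Theorems 1 and 2 are proved in the Appendix.

## 2 Gradient tree boosting

The features $\mathbf x_1,\dots,\mathbf x_n\in[0,1)^m$ are fixed, and
$$y=f+\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $f\in\mathbb R^n$ is arbitrary. For noise variance $\sigma^2$, rescale $y$ by $\sigma$. Norms and inner products are Euclidean, and $L=\log n$.

A *box* is a product of intervals $[a,b)$ in the unit cube. For a box $B$, let $|B|$ be the number of observations in it, let $v(B)=\sum_{\mathbf x_i\in B}v_i$, and let $\phi_B=1_B/\sqrt{|B|}$ when $|B|>0$. Boxes cut out at most $(n+1)^{2m}$ different sets of observations.

A *candidate* in a node $P$ is a box $B=P\cap\{x_j<s\}$, where $s$ is midway between consecutive distinct values of feature $j$ in $P$. With $\pi=|B|/|P|$, its unit contrast $\psi$ is given by
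$$\psi=\sqrt{1-\pi}\,\phi_B-\sqrt\pi\,\phi_{P\setminus B},\qquad \langle r,\psi\rangle=\frac{r(B)-\pi r(P)}{\sqrt{|B|(1-\pi)}}.\tag{1}$$
Its *gain* for a residual vector $r$ is $\langle r,\psi\rangle^2$. A *search* of $P$ returns the candidate with the largest gain. Ties go to the smallest $j$ and then the smallest $s$.

The ensemble starts at the sample mean $F_0$. Tree $k$ is grown by searches on $y-F_{k-1}$, and has at least one split. For a learning rate $\delta\in(0,1]$,
$$F_k=F_{k-1}+\delta\sum_{s\in\text{tree }k}c_s\psi_s,\qquad c_s=\langle y-F_{k-1},\psi_s\rangle .$$
The contrasts within one tree are orthonormal, so the training loss $\mathrm{RSS}_k=\|y-F_k\|^2$ satisfies
$$\mathrm{RSS}_{k-1}-\mathrm{RSS}_k=\delta(2-\delta)\sum_{s\in\text{tree }k}c_s^2.\tag{2}$$
Let $K_k$ be the total number of splits in the first $k$ trees.

It remains to say which nodes are split. We consider two kinds of rule.

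- A **gain-driven rule** grows each tree top-down, searching each of its nodes at most once. All its decisions are fixed measurable functions of the splits and gains returned so far. Examples are depth limits, best-first growth, and gain thresholds depending on node size. The LKS rule is of this kind when the noise variance is known.
- An **arbitrary rule** chooses the shape of each tree using the data in any way, for instance through pruning or local variance estimates. Each split is still the greedy split of its node.

Under a gain-driven rule, the first $k$ trees use at most $3K_k$ searches.

## 3 An information criterion for the whole ensemble

### 3.1 Model selection problem

For fresh responses at the same features, the expected test loss of $F_k$ is $n+\|F_k-f\|^2$. We wish to make $\|F_k-f\|^2$ small by minimising
$$\mathrm{IC}_k=\mathrm{RSS}_k+\lambda K_k .\tag{3}$$
Differences in test loss and in training loss are related by
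$$\|F_j-f\|^2-\|F_k-f\|^2=\mathrm{RSS}_j-\mathrm{RSS}_k+2\langle\varepsilon,F_j-F_k\rangle .\tag{4}$$
The task is therefore to bound the correlation of the noise with combinations of the selected contrasts.

### 3.2 Repeated greedy splitting over one feature

Let $m=1$, sort the observations by the feature, and put $Y(s)=y_1+\dots+y_s$. The result holds for a class of procedures wider than GTB.

A *scan procedure* produces outputs $s_1,s_2,\dots$ as follows. At step $k$ it knows $Y(n)$, its earlier outputs, and the values of $Y$ at those outputs. As a measurable function of this information, it either stops or chooses a nonempty set $S_k\subset\{1,\dots,n-1\}$ and convex functions $\Phi_{k,s}:\mathbb R\to\mathbb R$. The output $s_k$ is the smallest maximiser of $\Phi_{k,s}(Y(s))$ over $S_k$.

Let $T$ consist of $0$, $n$ and all the outputs. For $\{0,n\}\subset T'\subset T$, let $\Pi_{T'}$ be the projection onto vectors that are constant on each of the $|T'|-1$ cells $(a,b]$ between consecutive points of $T'$.

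**Theorem 1.** *For each $\eta>0$ there is a constant $C_\eta$ with the following property. Take any $f$, any scan procedure, and any data-dependent set $T'$ with $\{0,n\}\subset T'\subset T$. If $E|T'|-1\le d_0$, $E|T|-1\le d$ and $d_0\le d\le n$, then*
$$E\|\Pi_{T'}\varepsilon\|^2\le d_0\left[(2+\eta)\log\Big(\frac d{d_0}\log\frac{en}{d}\Big)+C_\eta\right].$$
*In particular, $E\|\Pi_T\varepsilon\|^2\le d\,[(2+\eta)\log\log(en/d)+C_\eta]$.*

Only distinct split points are counted. The number of boosting rounds and the learning rate do not appear.

By (1), gain-driven GTB with one feature is a scan procedure. Suppose it retains $K$ splits in total, so that it makes at most $3K+1$ searches. Let $\Pi$ project onto the span of all leaf indicators of all its trees. Taking $d_0=\min(n,EK+1)$ and $d=\min(n,3d_0)$ gives
$$E\|\Pi\varepsilon\|^2\le (EK+1)\,[(2+\eta)\log\log (en)+C_\eta].\tag{5}$$
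The gain of the first split on pure noise is $(2+o_P(1))\log\log n$. To first order, then, charging that amount to every split bounds the noise available to the ensemble, even if all leaf weights are later refitted jointly.

### 3.3 Several features

Call the design *$\kappa$-regular* if every box satisfies
$$\kappa^{-1}n\operatorname{vol}(B)-\kappa L\le |B|\le\kappa n\operatorname{vol}(B)+\kappa L .\tag{6}$$
For a suitable $\kappa$, this holds with probability $1-O(n^{-2})$ for independent draws from a density bounded away from zero and infinity. To see this, apply Bernstein's inequality to the boxes with endpoints on the grid of mesh $1/n$, and bracket the other boxes. The features may be dependent.

Put
$$\gamma=\log(L/\delta),\qquad \omega=\begin{cases}\delta&\text{for a gain-driven rule,}\\ 1&\text{for an arbitrary rule.}\end{cases}$$

**Theorem 2.** *There are $C$ and $n_0$, depending only on $m$ and $\kappa$, such that the following holds for every $\kappa$-regular design with $n\ge n_0$. Fix $f$, $\delta$, a rule, $\theta>0$ and $x\ge0$. With probability at least $1-e^{-x}-1/n$, for every $k$ and every real combination $g=\sum_sa_s\psi_s$ of the splits in the first $k$ trees,*
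$$\langle\varepsilon,g\rangle\le C\sqrt\gamma\sum_s|a_s|+\frac\theta2\|g\|^2+\frac{C(\omega K_k+1)+x}{\theta}.\tag{7}$$

A union bound over all boxes gives $\langle\varepsilon,g\rangle\le C\sqrt{\log n}\sum|a_s|$. Theorem 2 replaces $\log n$ by $\gamma$, which is $O(\log\log n)$ whenever $1/\delta$ is at most a power of $\log n$. The other two terms allow for a small number of exceptional contrasts, however often the ensemble returns to them.

### 3.4 Application to early stopping

**Theorem 3.** *In the setting of Theorem 2, fix $\eta\in(0,1]$ and let $\lambda_0=C'(\delta\gamma+\omega/\eta)$, where $C'$ is a sufficiently large constant depending only on $m$ and $\kappa$. With probability at least $1-e^{-x}-1/n$, for all $\lambda\ge\lambda_0$ and all iterates $j,k$ with $\mathrm{IC}_j\le\mathrm{IC}_k$,*
$$\|F_j-f\|^2\le(1+\eta)\|F_k-f\|^2+3\lambda K_k+\frac{C'(1+x)}\eta.\tag{8}$$
*In particular, a minimiser of (3) satisfies (8) against every iterate of the run.*

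*Proof.* Write $A_k=\|F_k-f\|^2$, $R=|\mathrm{RSS}_j-\mathrm{RSS}_k|$ and $K=\max(K_j,K_k)$. The vector $g=F_j-F_k$ has coefficients $a_s=\pm\delta c_s$ on the trees between the two iterates. By (2) and Cauchy–Schwarz, $\sum|a_s|\le\sqrt{\delta KR}$. Also $\|g\|^2\le2(A_j+A_k)$. Theorem 2 with $\theta=\eta/6$ gives
$$2\langle\varepsilon,g\rangle\le \frac R2+\frac\eta3(A_j+A_k)+\frac{\lambda_0}2(K_j+K_k)+\frac{12(C+x)}\eta .$$

The quantity $\mathrm{RSS}_j-\mathrm{RSS}_k+R/2$ equals $\frac12(\mathrm{RSS}_j-\mathrm{RSS}_k)$ if $j\ge k$, and $\frac32(\mathrm{RSS}_j-\mathrm{RSS}_k)$ otherwise. Since $\mathrm{IC}_j\le\mathrm{IC}_k$, it is at most $\frac\lambda2(3K_k-K_j)$ in both cases. Substitution in (4) yields
$$(1-\eta/3)A_j\le(1+\eta/3)A_k+2\lambda K_k+12(C+x)/\eta ,$$
which implies (8). ∎

Theorem 3 also covers a stopping rule that needs no look-ahead. Keep adding trees as long as
$$\delta(2-\delta)\,(\text{total gain of the tree})\ \ge\ \lambda\,(\text{number of its splits}).\tag{9}$$
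Then $\mathrm{IC}_k$ is nonincreasing, so the final ensemble satisfies (8) against all earlier ones. For gain-driven rules and fixed $\eta$, we may take $\lambda$ of order $\delta\gamma$. This is the form of the LKS stopping rule, with the gain scaled by $\delta(2-\delta)$ and the penalty by $\delta$, apart from the term $\log(1/\delta)$ in $\gamma$.

Since (8) is simultaneous in $\lambda\ge\lambda_0$, the penalty may use an estimated noise variance, provided that it does not fall below $\lambda_0$.

## 4 Sharpness and comparison with non-greedy trees

In this section $m=1$ and the design is equally spaced. Put $W(s)=\varepsilon_1+\dots+\varepsilon_s$. We use one consequence of Darling and Erdős (1956):
$$\max_{1\le s\le N}W(s)^2/s=(2+o_P(1))\log\log N.\tag{10}$$

### 4.1 The constant 2

**Proposition 4.** *For every $\eta>0$ there are $p$ and $N_0$ with the following property. Let $q\ge1$, $N\ge N_0$, $n=qN$ and $d=q(p+1)$. Then some signal and some gain-driven tree with $|T|-1\le d$ satisfy $E\|\Pi_T\varepsilon\|^2\ge(2-\eta)\,d\log\log(en/d)$.*

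*Proof.* First take $N$ observations of pure noise, and split the leftmost leaf $p$ times, with $p$ fixed. Let $N_b=\exp((\log N)^b)$. By (1) and (10), the contrast at $s$ in a node $(0,M]$ is $W(s)/\sqrt s+o_P(1)$, uniformly over $M\le N$ and $s\le M/\log N$.

Let $0<b''<b'<b\le1$ and $M\ge N_b$. The best gain in $(0,M]$ is then at least $(2b'-o_P(1))\log\log N$. With probability tending to one, this exceeds every gain at $s\le N_{b''}$, so the next leftmost leaf has at least $N_{b''}$ observations. Iterating with exponents close to 1 shows that each of the $p$ gains is at least $(2-o_P(1))\log\log N$.

Now take $q$ blocks of length $N$, with $f=\Gamma^i$ on block $i$. As $\Gamma\to\infty$, the first $q-1$ splits of the leftmost leaf separate the blocks with probability tending to one. Make $p$ further splits within each block as above. Their contrasts are orthonormal and orthogonal to $f$, so $\|\Pi_T\varepsilon\|^2$ is at least the sum of their $qp$ gains. Choose $p$, then $N_0$, then $\Gamma$ large. ∎

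### 4.2 The order of the penalty

Fix $\delta$ and let $f=0$. By the preceding proof, the first stump has gain at least $(2-o_P(1))\log\log n$. Suppose $\lambda\le c\,\delta(2-\delta)\log\log n$ with $c<2$. Then $\mathrm{IC}_1\le\mathrm{IC}_0$ with probability tending to one, while $\|F_1-f\|^2\to\infty$ and $\|F_0-f\|^2=O_P(1)$. Thus (8) fails, and the order $\log\log n$ in Theorem 3 cannot be lowered.

### 4.3 Trees with freely chosen split points

Again fix $\delta$ and let $f=0$. Take $\lambda=c\log\log n$, with $c$ as large as desired. With probability tending to one, the number $N$ of observations with $\varepsilon_i^2\ge3\lambda/\delta$ is at least $n/(\log n)^{c'}$, for some constant $c'$.

A tree that isolates these observations needs at most $2N$ splits. Its total gain is at least $3N\lambda/\delta-O_P(1)$, so it passes test (9). Adding it raises the loss from $O_P(1)$ to at least $n/(\log n)^{c'}$. Hence no argument that is uniform over all trees can prove Theorem 3.

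## 5 Discussion

Residual feedback between trees does not raise the price of a greedy split from $\log\log n$ to $\log n$. With one feature and a gain-driven rule, it does not even raise the leading constant.

The results have several limits.

- They use squared loss, Gaussian noise of constant variance, and in-sample test loss. Row subsampling is not covered.
- Theorems 2 and 3 treat $m$ as fixed, and their constants are not optimised. We do not know whether the constant 2 holds with several features.
- Our penalty depends on $n$, whereas LKS use the size of each node. Theorem 3 applies to the path their algorithm produces, but it does not certify their numerical thresholds.
- The benchmark in Theorem 3 is the best penalised iterate of the same run. No claim is made that greedy trees approximate $f$ well, or that the penalty estimates the optimism without bias.

## Appendix A. Proof of Theorem 1

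Put $h=d\log(en/d)$. We first show that few windows of the walk $W$ come close to changing the run. We then show that a window with unusual noise can be selected only if it would have come close without that noise.

Convex descriptions of selection events are familiar from selective inference (Neufeld, Gao and Witten, 2022). Bounding selection bias by information goes back to Russo and Zou (2020). Applied directly, that approach gives order $h$. Here $h$ instead counts windows, so only $\log(h/d_0)$ is paid per cell.

### A.1 The run as a pair of barriers

Fix a set $t$ and the values of $W$ on $t$. Run the procedure with each maximisation restricted to $S_k\cap t$. This restricted run is determined by the fixed values.

By induction on the steps, $T=t$ holds exactly when the restricted run is well defined, visits all of $t\setminus\{0,n\}$, and is never beaten by a point outside $t$. By convexity of the $\Phi_{k,s}$, the last condition has the form
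$$W(s)\in D_s\quad\text{for all }s\notin t,\tag{11}$$
where the intervals $D_s$ depend only on $t$ and $W|_t$.

Taking $t=T$, define the *gap* $G(s)=\operatorname{dist}(W(s),\mathbb R\setminus D_s)$. Set $G=0$ on $T$ and $G=\infty$ outside $[0,n]$.

### A.2 Counting close approaches

For $a\in\mathbb Z$ and powers of two $1\le\ell\le n$, let
$$u_{a,\ell}=\ell^{-1/2}\min_{|s-a|\le\ell}G(s),\qquad N(z)=\sum_\ell\ell^{-1}\#\{a:u_{a,\ell}\le z\}.$$

**Lemma A1.** *For $z\ge1$, $EN(z)\le Cz^2h$, with $C$ universal.*

*Proof.* **Step 1: changing the tolerance.** At each scale at most $4n$ values $u_{a,\ell}$ are finite, so $N(z)\le8n$. Choose a power of four $\nu\in[z^2,4z^2)$. If $\nu\ell\le n$, then $u_{a,\ell}\le z$ implies $u_{a,\nu\ell}\le1$. The remaining scales contribute at most $8\nu$. Hence
$$N(z)\le Cz^2(N(1)+1).\tag{12}$$

**Step 2: the information available.** Call $(a,\ell)$ *free* if the open window $(a-4\ell,a+4\ell)$ lies in $[0,n]$ and avoids $T$. Any other pair with finite $u_{a,\ell}$ has a point of $T$ in its window. Such pairs contribute at most $\sum_\ell\min(16d,4n/\ell)\le Ch$ to $EN(1)$.

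For a free pair, condition on $T$ and on $W$ outside the open window. By (11), the bridge in the window is Gaussian conditioned on a convex set. Call its law $\mu$, using coordinates in which the unconditioned bridge is standard Gaussian and one coordinate, $\xi$, is the standardised midpoint. Let $I_{a,\ell}$ be the Kullback–Leibler divergence of the law of $\xi$ under $\mu$ from $N(0,1)$. We claim that
$$E\sum_{(a,\ell)\text{ free}}\ell^{-1}I_{a,\ell}\le8h.\tag{13}$$

Condition on $T=t$, and fix an integer shift $b$. Reveal $W|_t$ first, and then $W$ on the dyadic grids $b+2^j\mathbb Z$, from coarse to fine. The constraints (11) factorise over $s$. So revealing the midpoint of a free window with $a\in b+4\ell+8\ell\mathbb Z$ contributes $I_{a,\ell}$ to the chain rule for divergence from the unconditioned law. All other contributions are nonnegative, and the expected total is $\log(1/\Pr(T=t))$.

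Average over $t$, and over $b$ uniform modulo a large power of two. Each pair occurs with probability $1/(8\ell)$, so the left side of (13) is at most eight times the entropy of $T$. With $p_s=\Pr(s\in T)$, that entropy is at most $\sum_{0<s<n}p_s\log(e/p_s)\le h$. This proves (13).

**Step 3: a likely close approach costs information.** Caffarelli (2000) shows that a standard Gaussian conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian. Hence $\mu$ satisfies Gaussian concentration and the Poincaré inequality with the standard constants. In our coordinates, $u=u_{a,\ell}$ is either $\sqrt2$-Lipschitz or identically infinite.

We show that
$$\text{if the median of $u$ under $\mu$ is at most } z_0,\text{ then } I_{a,\ell}\ge c(z_0)>0.\tag{14}$$
Write $u=\min(u^+,u^-)$, where $u^\pm$ use only the upper or only the lower endpoints of the $D_s$. By symmetry, assume $\mu(u^+\le z_0)\ge1/4$. For $|s-a|\le\ell$ we have $\partial_\xi W(s)\ge\frac34\sqrt{2\ell}$, so $\partial_\xi u^+\le-1$.

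For $\alpha>0$, put $\chi=e^{-\alpha u^+}\in[0,1]$ and $p=E_\mu\chi\ge e^{-\alpha z_0}/4$. Then
$$E_\mu\partial_\xi\chi\ge\alpha p,\qquad |\nabla\chi|^2\le2\alpha^2,\qquad \operatorname{Cov}_\mu(\xi,\chi)\le p\sqrt{2\log(1/p)}.$$
The last bound follows from Jensen's inequality under the density $\chi/p\le1/p$, together with the sub-Gaussian bound for $\xi-E_\mu\xi$.

The quadratic form $E_\mu|\nabla\,\cdot\,|^2-\operatorname{Var}_\mu(\cdot)$ is nonnegative. Apply Cauchy–Schwarz for this form to $\xi$ and $\chi$, a device used in stability arguments such as that of Courtade and Fathi (2020). With $v=\operatorname{Var}_\mu\xi\le1$, it gives
$$p\Big(\alpha-\sqrt{2\alpha z_0+2\log4}\Big)\le E_\mu\partial_\xi\chi-\operatorname{Cov}_\mu(\xi,\chi)\le\alpha\sqrt{2(1-v)} .$$
Taking $\alpha$ large in terms of $z_0$ bounds $1-v$ away from zero. Since $I_{a,\ell}\ge(v-1-\log v)/2$, claim (14) follows.

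**Step 4: unlikely close approaches are absorbed.** If the median of $u$ lies in $(i,i+1]$ with $i\ge1$, concentration gives
$$\mu(u\le1)\le e^{-(i-1)^2/4}\le2e^{-(i-1)^2/4}\mu(u\le i+1).$$
Sum over all pairs and use (12)–(14). For every integer $z_0\ge1$,
$$EN(1)\le Ch+\frac{8h}{c(z_0)}+C\sum_{i\ge z_0}(i+1)^2e^{-(i-1)^2/4}\,(EN(1)+1).$$
Choose $z_0$ so that the last coefficient is at most $1/2$. Then $EN(1)\le Ch$, and (12) completes the proof. ∎

### A.3 Resampling a window

Fix a large power of two $\Lambda$, and let $\rho=1/(2\Lambda^2)$. Constants may now depend on $\Lambda$ and $\eta$.

For each $\ell=\Lambda^i$ with $i\ge1$ and $2\ell<n$, the *windows of level $\ell$* are the intervals $(q\ell,(q+2)\ell]\subset(0,n]$ with $q$ an integer, together with $(n-2\ell,n]$. Every interval of length at most $\ell$ lies in one of them. We also count $(0,n]$ as a window. A window $J=(a,b]$ is *hit* if $T$ meets its interior $J^\circ=\{a+1,\dots,b-1\}$.

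For a window $J$, let
$$M_J=\max_{I\subset J}\frac{\big|\varepsilon(I)-|I|\,\varepsilon(J)/|J|\big|}{\sqrt{\max(|I|,\rho|J|)}},$$
where $I$ ranges over intervals. This is a function of the bridge $\beta$ of $W$ in $J$, and $\|\beta\|_\infty\le M_J\sqrt{|J|}$. Each Gaussian variable in the maximum has variance at most one, and $EM_J\le2E\|\beta\|_\infty/\sqrt{\rho|J|}\le C$. Therefore $\Pr(M_J>z)\le\exp(-(z-C)_+^2/2)$.

**Lemma A2.** *For $z\ge1$, $\;E\sum_{J\text{ hit}}(M_J-z)_+^2\le Ch\,e^{-z^2/(2+\eta)}$.*

*Proof.* Replace $\beta$ by an independent copy $\beta^*$. This gives a walk $W^*$ with the law of $W$, independent of $\beta$. Let $T^*$ and $G^*$ be its split set and its gaps.

Suppose $\min_{J^\circ}G^*>\|\beta-\beta^*\|_\infty$. Then $T^*$ avoids $J^\circ$, the two walks agree on $T^*$, and $W$ satisfies (11) for $t=T^*$. So $T=T^*$, and $J$ is not hit.

The event $\|\beta^*\|_\infty\le\sqrt{|J|}$ is independent of $W$ and has probability at least $1-2e^{-2}>1/2$. It follows that
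$$\Pr(J\text{ hit},\ z<M_J\le z+1)\le2\Pr(M_J>z)\,\Pr\Big(\min_{J^\circ}G\le(z+2)\sqrt{|J|}\Big).$$

For a window of level $\ell$, the last event gives at least $\ell$ centres $a$ with $u_{a,\ell}\le2(z+2)$. Each centre arises from a bounded number of windows of that level. By Lemma A1, the last probabilities therefore sum over all windows to at most $Cz^2h$. Apply this at $z,z+1,z+2,\dots$ and use the tail bound for $M_J$. ∎

### A.4 From windows to cells

Let $I\ne(0,n]$ be a cell of $T'$. Build a chain $I=J_0\subset J_1\subset\cdots$ as follows. Take $J_1$ from the lowest level with $\ell\ge\Lambda|I|$, and each later window from the next level. When the levels run out, end with $(0,n]$.

Then $|J_i|\ge\rho|J_{i+1}|$, and $|J_i|\ge\Lambda^i|I|$ for all members but the last. Each $J_i$ with $i\ge1$ strictly contains $I$, so it is hit. Writing bars for averages and telescoping,
$$\sqrt{|I|}\,|\bar\varepsilon_I-\bar\varepsilon|\le\sum_{i\ge0}\sqrt{|I|/|J_i|}\;M_{J_{i+1}} .$$

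Put $z^2=1+(2+\eta)\log(h/d_0)$ and $z_i=\Lambda^{i/4}z$. The $i$th term is at most
$$\Lambda^{-i/4}z+\sqrt{\frac{|I|}{\rho|J_{i+1}|}}\;(M_{J_{i+1}}-z_i)_+ .$$
The cells are disjoint, so the squares of the second summand add up over cells to at most $\rho^{-1}\sum_{J\text{ hit}}(M_J-z_i)_+^2$.

Now $\|\Pi_{T'}\varepsilon\|^2=n\bar\varepsilon^2+\sum_I|I|(\bar\varepsilon_I-\bar\varepsilon)^2$. Minkowski's inequality and Lemma A2 give
$$\big(E\|\Pi_{T'}\varepsilon\|^2\big)^{1/2}\le1+\frac{z\sqrt{d_0}}{1-\Lambda^{-1/4}}+C\sum_{i\ge0}\big(he^{-z_i^2/(2+\eta)}\big)^{1/2}\le\sqrt{d_0}\Big(\frac z{1-\Lambda^{-1/4}}+C\Big).$$
Take $\Lambda$ large in terms of $\eta$, square, and rename $\eta$. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Here $c$, $C$ and $A$ depend only on $m$ and $\kappa$ and may change from line to line. We assume $n\ge n_0(m,\kappa)$.

A *query algorithm* knows $f$ and the design. It learns $\varepsilon$ by asking for linear functionals, each chosen from the previous answers. We show that an algorithm with few queries cannot find many boxes with unusual noise. We then show that few queries suffice to reproduce a boosting run.

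### B.1 A net of boxes with small overlap

**Lemma B1.** *There is a family $\mathcal N$ of nonempty sets of observations with two properties. Every box $B$ with $|B|>0$ has some $B'\in\mathcal N$ with $\|\phi_B-\phi_{B'}\|^2\le1/L$. Also, $\sum_{B'\in\mathcal N}\langle\phi_{B'},u\rangle^2\le L^A\|u\|^2$ for all $u$.*

*Proof.* Since $\langle\phi_{B'},u\rangle^2\le\sum_{\mathbf x_i\in B'}u_i^2$, the second property holds if each observation lies in at most $L^A$ members.

Suppose $|B|\ge L^4$. By (6), $1/n\le\operatorname{vol}(B)\le C|B|/n$. Round each side inwards, using a dyadic mesh between $1/(2L^2)$ and $1/L^2$ times its length. By (6), this removes at most $C|B|/L^2+CL\le|B|/(2L)$ observations. The resulting box $B'$ satisfies $\|\phi_B-\phi_{B'}\|^2\le2(1-|B'|/|B|)\le1/L$. There are at most $(CL)^m$ choices of meshes. For each choice, a point lies in at most $(2L^2)^{2m}$ rounded boxes.

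If $|B|<L^4$, take $B'=B$. By (6), all such boxes containing $\mathbf x_i$ lie in $\{\mathbf x:\prod_j|x_j-x_{ij}|\le CL^4/n\}$. This set is covered by $(CL)^m$ boxes of volume at most $CL^4/n$, so it contains at most $L^A$ observations. Boxes cut out at most $(L^A+1)^{2m}$ subsets of these. ∎

### B.2 What a query algorithm can find

**Lemma B2.** *Let a query algorithm make at most $Q$ queries, whose vectors span $U$. Fix $\theta>0$, $t\ge1$ and $x\ge0$. With probability at least $1-e^{-x}$, every combination $g=\sum_Ba_B\phi_B$ of boxes with $\phi_B\in U$ satisfies*
$$\langle\varepsilon,g\rangle\le C\sqrt t\,\|a\|_1+\frac\theta2\|g\|^2+\frac{QL^Ae^{-t}+1+x}\theta .$$

*Proof.* We may assume $Q\le n$. Orthonormalise the queries and pad the list to obtain $u_1,\dots,u_Q$. Each $u_q$ is determined by the earlier answers, and the answers $Z_q=\langle\varepsilon,u_q\rangle$ are independent standard normals.

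Call a random vector $b\in\mathbb R^Q$ *predictable* if each $b_q$ is determined by $Z_1,\dots,Z_{q-1}$. For such vectors,
$$E\exp\big(\theta\langle b,Z\rangle-\theta^2\|b\|^2/2\big)\le1.\tag{15}$$

Say that $B'\in\mathcal N$ is *exposed* at the first time $\tau$ with $\sum_{q\le\tau}\langle\phi_{B'},u_q\rangle^2>1/L$. This is known before $Z_\tau$ is seen. By Lemma B1, at most $N=\lfloor QL^A\rfloor$ members are ever exposed. Number them in order of exposure, breaking ties in a fixed way. For the $i$th exposed member, put
$$p^{(i)}=\big(\langle\phi_{B'},u_q\rangle1\{q\ge\tau\}\big)_{q\le Q},$$
and put $p^{(i)}=0$ if there is no such member.

For a box $B$, let $p_B$ be the vector $p^{(i)}$ belonging to its approximation $B'$, or zero if $B'$ is never exposed. Define $r_B$ by
$$(\langle\phi_B,u_q\rangle)_{q\le Q}=p_B+r_B.$$
For fixed $i$ and fixed $B$, the vectors $p^{(i)}$ and $r_B$ are predictable. They satisfy $\|p^{(i)}\|\le1$ and $\|r_B\|\le2/\sqrt L$.

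Let $w=\sqrt t/\theta$. A *code* consists of a finite multiset of $M$ signed indices $i\le N$ and a finite multiset of $M'$ signed boxes. Its vector and its length are
$$b=w\sum\pm p^{(i)}+wL\sum\pm r_B,\qquad \operatorname{len}=tM+(2m+1)LM'.$$
Summing geometric series gives
$$\sum_{\text{codes}}e^{-\operatorname{len}}\le(1-e^{-t})^{-2N}\,(1-n^{-2m-1})^{-2(n+1)^{2m}}\le\exp(4Ne^{-t}+1).$$
By (15) and Markov's inequality, with probability at least $1-e^{-x}$ all codes satisfy
$$\theta\langle b,Z\rangle\le\theta^2\|b\|^2/2+\operatorname{len}+4Ne^{-t}+1+x.\tag{16}$$

Fix an outcome in this event, and fix $g$. We average (16) over a random code. This is Maurey's sampling argument (Pisier, 1981), used as in Bellec (2019).

Independently for each $B$, take a Poisson number of copies of $\operatorname{sign}(a_B)p_B$ with mean $|a_B|/w$. Also take an independent Poisson number of copies of $\operatorname{sign}(a_B)r_B$ with mean $|a_B|/(wL)$. Under this sampling:

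- the mean of $b$ is $(\langle g,u_q\rangle)_q$, whose inner product with $Z$ is $\langle\varepsilon,g\rangle$;
- the mean of $\|b\|^2$ is at most $\|g\|^2+5w\|a\|_1$;
- the mean length is at most $(t+2m+1)\|a\|_1/w$.

Substitute these in (16) and divide by $\theta$. ∎

### B.3 Reproducing a run with few queries

**Lemma B3.** *Fix $f$ and $\delta$. There is an event $\mathcal G$ of probability at least $1-1/n$ with the following property. For every gain-driven rule and every $S\ge1$, some algorithm with at most $SL^A$ queries reproduces the first $S$ searches on $\mathcal G$. On $\mathcal G$, its queries span the indicators of both children of every split found.*

The algorithm refines upper confidence bounds, as Grill, Valko and Munos (2018) do to maximise a single Brownian path. In boosting, earlier trees can create many near ties, so one search may need many queries. We therefore bound the total over all searches.

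*Proof.* **Step 1: approximating a box.** The maximal dyadic subintervals of an interval $[a,b)$ cover it, except possibly for the point $a$. There are at most two of each length. One of length $l$ lies within distance $2l$ of an endpoint.

Call the products of these subintervals, one from each side of a box $B$, the *pieces* of $B$. At most $2^m(i+1)^{m-1}$ pieces have volume $2^{-i}$. For $0\le h\le H=\lfloor\log_2n\rfloor$, let $B_h$ be the union of the pieces of volume at least $2^{-h}$.

The remainder $B\setminus B_h$ is a union of at most $(CL)^m$ disjoint boxes, with total volume at most $CL^{m-1}2^{-h}$. By (6), it holds at most $CL^{m+1}n2^{-h}$ observations. Only $n^C$ boxes can ever be nodes or candidates. So, with probability at least $1-1/(2n)$,
$$\|\varepsilon\|\le n,\qquad|\varepsilon(B)|\le C\sqrt{L|B|},\qquad|\varepsilon(B\setminus B_h)|\le e_h:=L^{m+1}\sqrt{n2^{-h}}.\tag{17}$$
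The second bound holds for all boxes, and the third for all possible candidates and all $h$.

**Step 2: the algorithm.** First query the sum of all the noise. When a node $P$ is searched, the current fit and $\varepsilon(P)$ are known from earlier queries. By (1), the square root of the gain of a candidate $B$ has the form $|\varepsilon(B)-b_B|/w_B$, with $b_B$ and $w_B\le\sqrt n$ known. Call this its score, and let $\zeta$ be the largest score in $P$.

Start every candidate at level $0$. At level $h$, its *upper score* is $(|\varepsilon(B_h)-b_B|+e_h)/w_B$. Repeatedly take the candidate with the largest upper score, with the same tie-breaking as in a search, and act as follows.

- If its level is $h<H$, query the sums over its pieces of volume $2^{-h-1}$, and raise its level by one.
- If its level is $H$, query each observation in $B\setminus B_H$. The candidate is now *exact*, and its upper score is set to its score.
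- If it is exact, return it.

Under (17), upper scores dominate scores, so the true winner is returned together with its gain. A candidate is refined only when its upper score is at least $\zeta$. Thus all candidates satisfy
$$\pm\varepsilon(B)\le\pm b_B+w_B\zeta,\tag{18}$$
and a candidate refined from level $h$ is within $2e_h$ of equality for one of the two signs.

**Step 3: few systems of constraints are possible.** For each of the first $S$ searches, record the node, the winner, whether the split belongs to a completed tree, and whether the search begins a new tree. There are at most $n^{CS}$ records, over all rules.

Fix a record. Let $V$ be the span of the indicators of its nodes and winners, so that $\dim V\le2S$. Each fit is a linear function of the projection of $y$ on $V$. Its operator norm is at most 2, because each residual update is a contraction. The right sides of (18) are therefore $C\sqrt n$-Lipschitz functions of the projection of $\varepsilon$ on $V$.

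Cover the ball of radius $n$ in $V$ by a net of mesh $c/\sqrt n$. At each net point, evaluate the right sides of (18) and add 1. Over all records, this produces a deterministic family of at most $n^{CS}$ *lists* of constraints $\pm\varepsilon(B)\le z$. Under (17), some list has all its bounds between those of (18) and those of (18) plus 2. That list is satisfied, and every refinement from level $h$ has slack at most $\tau_h=2e_h+2$ in one of its constraints.

**Step 4: a fixed list is seldom nearly violated in many places.** Let $\Lambda$ be a power of two in $[L^{2m+4},2L^{2m+4})$. A *class* specifies:

- a level $h$ and a sign;
- dyadic lengths $\mu_1,\dots,\mu_m\le1$ with product $\Lambda2^{-h}$;
- one of the $2^m$ corners of a box;
- a parity vector in $\{0,1\}^m$.

There are at most $L^A$ classes. By symmetry, consider the sign $+$ and the upper corner.

Cut the cube into cells with sides $\mu_j/2$, indexed by $a\in\mathbb Z^m$. For $a$ of the given parity, *block* $a$ is the union of the cells with indices in $\prod_j\{a_j-1,a_j\}$. Its *core* is the cell $(a_1-1,\dots,a_m-1)$. The blocks are disjoint.

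Fix a list. Assign to block $a$ each constraint of the given sign whose box has sides at least $\mu_j$ and upper corner in $\prod_j(a_j\mu_j/2,(a_j+1)\mu_j/2]$. Such a box contains the core of $a$. It is contained in the union of block $a$ and the lexicographically earlier blocks.

Reveal the blocks in lexicographic order. Within a block that has constraints, reveal the sum $X$ of the noise over its core last. Given everything revealed before it, $X\sim N(0,v)$, where $v\ge c\Lambda n2^{-h}$ by (6). The constraints of the block reduce to $X\le X^*$, with $X^*$ already known.

Call $X>X^*$ a *violation*. Call the event $\{X^*-\tau_h\le X\le X^*,\ |X|\le C\sqrt{Lv}\}$ a *touch*, with $C$ as in (17). Since $\tau_h\sqrt{L/v}\le CL^{-1/2}$, a shift by $\tau_h$ changes the normal density by a factor of at most 2 on the touch set. This shift maps touches to violations, up to a null set. So, conditionally on the past,
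$$\Pr(\text{touch})\le2\Pr(\text{violation}).$$

It follows that $(3/2)^{\#\text{touches}}\,1\{\text{no violation}\}$ is a supermartingale. The probability of at least $M$ touches and no violation is at most $(2/3)^M$. Take $M=CSL$ with $C$ large, and sum over classes, lists and $S$. With probability at least $1-1/(2n)$, for every $S$, every satisfied list has at most $CSL$ touches in each class. Let $\mathcal G$ be the intersection of this event with (17).

**Step 5: counting distinct queries.** Work on $\mathcal G$. The *items* of level $h$ are the dyadic rectangles of volume $2^{-h-1}$ if $h<H$, and the single observations if $h=H$. Any box of volume at most $5^m\Lambda2^{-h}$ contains at most $L^A$ items of level $h$. For rectangles, count each shape separately. For observations, use (6).

First consider refinements from level $h$ with $\operatorname{vol}(B)<2^m\Lambda2^{-h}$. For a given search and feature, these candidates are nested, so their items lie in the largest of them. Over all searches, features and levels, they account for at most $SL^A$ items.

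Now suppose $\operatorname{vol}(B)\ge2^m\Lambda2^{-h}$. A queried item lies in a piece of $B$ with sides $l_j$, where $\prod_jl_j<2^{-h}$. (For an observation at an uncovered left endpoint, take $l_j=0$.) Choose dyadic lengths $\mu_j$ between $l_j$ and the $j$th side of $B$, with $\prod_j\mu_j=\Lambda2^{-h}$. Such lengths are obtained by successive halving from the largest dyadic lengths that fit in $B$.

By Step 1, the item lies within $2\mu_j$ of some corner of $B$ in each coordinate $j$. By Step 3 and (17), the block of that corner is a touch in the corresponding class. The item therefore lies in a box of volume at most $5^m\Lambda2^{-h}$ determined by the class and the block. There are at most $CSL$ touches in each of at most $L^A$ classes, so again at most $SL^A$ items occur.

Store all answers, so that no item is queried twice. Halt the algorithm if it would exceed $SL^A$ queries. On $\mathcal G$ this does not happen. ∎

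### B.4 Completion of the proof

Fix an exponent $A\ge1$ that serves in both Lemma B2 and Lemma B3. By (1), $\sum a_s\psi_s$ is a combination of the vectors $\phi_B$ of the child nodes, with coefficients of total absolute value at most $\sqrt2\sum|a_s|$. Take $t=\log(L^{2A}/\delta)\le C\gamma$.

*Gain-driven rules.* For each integer $i\ge0$, take the algorithm of Lemma B3 with $S=\lceil2^i/\delta\rceil$. Then $QL^Ae^{-t}\le\delta S\le2^{i+1}$. Apply Lemma B2 to it with $x+i+1$ in place of $x$. The failure probabilities sum to less than $e^{-x}$.

Given $k$, choose the least $i$ with $2^i\ge3\delta K_k$. On $\mathcal G$, the corresponding algorithm reproduces the first $k$ trees. Since $i+1\le2^i\le1+6\delta K_k$, we obtain (7) with $\omega=\delta$.

*Arbitrary rules.* The first $k$ trees are determined by the data and by their shapes as ordered binary trees. At most $8^K$ sequences of shapes have $K$ splits in total: there are $2^{K-1}$ ways to divide the splits among trees, and at most $4^K$ choices of shapes for each.

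Each fixed sequence of shapes defines a gain-driven rule with at most $K$ searches. Apply Lemmas B2 and B3 to it with $S=K$, and with $x+3K$ in place of $x$. Since $\sum_{K\ge1}8^Ke^{-3K}<1$, a union bound gives (7) with $\omega=1$. ∎
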